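# Sample size thresholds for image classification with combined $L_1$ and Sobolev regularizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Logistic regression with an $L_1$ penalty and a Sobolev penalty is widely used for image covariates, but its known error bounds are those of the lasso. We determine, up to logarithmic factors, how many labelled images the method needs under a well-conditioned Gaussian design. For a planar coefficient image with $N$ pixels and an active region of $k$ pixels, there are two thresholds. The method beats random guessing at sample size $\min(k,\sqrt{N/k})$, whereas either penalty alone needs at least $\min(k,N/k)$. It approaches the Bayes risk only at $\min(k,N/k)$, and we find the order of its best excess risk throughout. For isotropic covariates, an additional ridge penalty closes the gap. Thus, when $k=\sqrt N$, three convex penalties classify consistently from about $N^{1/4}$ observations, while any two of them need about $N^{1/2}$. All lower bounds hold simultaneously over the tuning parameters. Three-dimensional images are also covered.

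## Introduction

In classification with image covariates, the coefficient image is often both sparse and piecewise smooth. An and Zhang [1] therefore proposed logistic regression with the sum of an $L_1$ penalty and a squared Sobolev norm. Penalties of this form also appear as the Smooth-Lasso [2], the structured elastic net [3] and GraphNet [4]. In the simulations of [1], the combination predicts much better than the lasso.

Existing theory does not explain this gain. [1] proved an error bound of the same order as that of the lasso. [2] showed that the quadratic term can improve the restricted eigenvalue constant. [5–7] obtained error bounds for related graph penalties, including total variation. To our knowledge, no existing bound for the $L_1$–Sobolev combination improves on the order of the lasso under a well-conditioned design, or is informative with fewer observations than active pixels. There is also a reason to doubt that a large gain is possible. [8, 9] proved, for exact recovery, that combining norms often needs as many measurements as using the best single norm.

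In this paper, we show that classification behaves differently, and that combining penalties reduces the required sample size by a power of the dimension. We locate the sample size at which the method first beats chance, with a lower bound that allows any convex or differentiable loss. We then determine its best excess risk for each coefficient image satisfying our assumptions. This reveals a polynomially long range of sample sizes in which the classifier is informative but inconsistent for every tuning. Finally, we show that a ridge term removes this range for isotropic covariates.

Several ideas in the proofs have earlier sources. The length at which averaged noise balances the $L_1$ penalty is analogous to the Imry–Ma length [10], and we control it by a maximum principle of the kind used for obstacle problems. [11, 12] represented fitted values as signal plus a multiple of the residual plus noise, for fixed tuning. We prove a version that is uniform in the tuning and needs no strong convexity, using a device of Schechtman [13]. [14] obtained lower bounds for data-driven tuning in linear regression by separating bias from noise. [15] compared penalized estimators with proximal maps, and [16] studied the linear loss that arises here under heavy regularization.

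Section 2 gives the model and the main theorems. Section 3 works out an example, and Section 4 concludes. All proofs are in the Appendix.

## Methodology

### Model setup

Images are indexed by the lattice $\{1,\dots,p\}^d$, where $d\in\{2,3\}$, and are identified with vectors in $\mathbb R^N$, $N=p^d$. We observe independent copies $(X_i,Y_i)$, $1\le i\le n$, with $Y_i\in\{-1,+1\}$ and
$$P(Y_i=+1\mid X_i)=1/(1+e^{-X_i^T\beta^*}).$$
Let $R(\beta)$ be the probability that the rule $\operatorname{sign}(x^T\beta)$ misclassifies a new observation, with $R(0)=1/2$. The excess risk is $\mathcal E(\beta)=R(\beta)-R(\beta^*)$. We write $\|\cdot\|$ for the Euclidean or operator norm.

### Estimation

Let $D$ take differences across the edges of the lattice, and let $K=D^TD$. With $\mathbb P_nl(\beta)=n^{-1}\sum_i\log(1+e^{-Y_iX_i^T\beta})$, define
$$Q(\beta)=\mathbb P_nl(\beta)+\lambda_1\beta^TK\beta+\lambda_2\|\beta\|_1+\lambda_3\|\beta\|^2 .\tag{1}$$
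A *fit* is any minimizer $\hat\beta$ of (1), for any nonnegative tuning parameters that are not all zero. The estimator of [1] is the case $\lambda_3=0$.

The Sobolev smoother with bandwidth $h$, and its bias, are
$$G_h=(I+h^2K)^{-1},\qquad B(h)=\|(I-G_h)\beta^*\|.$$

### Theoretical properties

Fix $A\ge1$. Let $k$ bound the number of active pixels, and put
$$r=k^{1/d},\qquad M=N/k,\qquad L=\log(nN).$$

**Assumption 1.** $X_i\sim N(0,\Sigma)$, where $\lambda_{\min}(\Sigma)\ge1/A$ and every absolute row sum of $\Sigma$ is at most $A$.

**Assumption 2.** $\beta^*$ has at most $k$ nonzero entries, $\|\beta^*\|_\infty\le A/\sqrt k$, and $\|(I-G_h)|\beta^*|\|\le AB(h)$ for all $h$.

**Assumption 3.** There are two cubes $S_1,S_2$ with a common side length of at least $r/A$. On each of them $\beta^*$ is constant and at least $1/(A\sqrt k)$. Moreover, $\min_{S_1}\Sigma\beta^*-\max_{S_2}\Sigma\beta^*\ge1/(A\sqrt k)$.

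**Assumption 4.** $\min(n,k)\ge C_0L$ and $M\ge C_0L^2$, where $C_0$ is sufficiently large in terms of $A$.

Assumption 1 includes the autoregressive covariance in Example 1 of [1]. Assumption 2 keeps the signal strength bounded, and its last condition is automatic when $\beta^*\ge0$. For $\Sigma=I$, Assumption 3 asks for two patches with different grey levels. We use two levels because uniform shrinkage of a one-level image does not change the classifier.

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $A$. "With high probability" means with probability at least $1-C/N$. The two thresholds are
$$n_1=\min\{k,\ M^{d/4}\},\qquad n_2=\min\{k,\ N/r^2\}.$$

**Theorem 1** *Let Assumptions 1–4 hold.*

*(a) If $n\ge CLn_1$, then with high probability some fit with $\lambda_3=0$ has $R(\hat\beta)\le1/2-c$.*

*(b) For each $\varepsilon>0$ there is $c_\varepsilon>0$, depending only on $A$ and $\varepsilon$, with the following property. If $k\le c_\varepsilon N$, then with high probability $R(\hat\beta)\ge1/2-\varepsilon$ simultaneously for*

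1. *all fits, if $n\le c_\varepsilon n_1$;*
2. *all fits with $\lambda_1=0$, if $n\le c_\varepsilon k$;*
3. *all fits with $\lambda_2=0$, if $n\le c_\varepsilon M/L$;*
4. *all fits with fewer than $c_\varepsilon N$ nonzero entries, if $n\le c_\varepsilon k$.*

*Part (b) remains true if $\mathbb P_nl$ is replaced by any real-valued convex or differentiable function of $(X_1^T\beta,\dots,X_n^T\beta)$, which may depend on the data.*

Statements 2 and 3 show that the gain needs both penalties. Statement 4 shows that it does not come from variable selection. When $n\ll k$, every useful fit retains a fixed fraction of all pixels.

To describe the excess risk, define
$$V(h)=\frac{N^{d/4}k^{1-d/4}}{nh^d},\qquad \rho=\min\Big\{1,\ \frac kn,\ \inf_{h^2\ge N/n}\big[B(h)^2+V(h)\big]\Big\}.$$
Let $\mathcal E_{\rm opt}$ be the infimum of $\mathcal E(\hat\beta)$ over all fits with $\lambda_3=0$.

**Theorem 2** *Under Assumptions 1–4, with high probability,*
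$$c\rho/L\le\mathcal E_{\rm opt}\le CL^2\rho .$$
*If $n\le cn_2/L$, then with high probability $\mathcal E_{\rm opt}\ge c$.*

Between $n_1$ and $n_2$, the estimator of [1] can therefore beat chance, but no tuning makes it consistent. The cause is the restriction $h^2\ge N/n$. It is absent from the corresponding denoising bound (Lemma 3), and arises because the loss supplies curvature in only $n$ directions. A ridge term supplies curvature in all directions.

**Theorem 3** *Let Assumptions 1–4 hold with $\Sigma=I$, and fix any $0<h\le r$. With high probability, some fit satisfies*
$$\mathcal E(\hat\beta)\le C\{B(h)^2+LV(h)\}.$$

Since $V(tr)=M^{d/4}/(nt^d)$, this theorem and the lasso bound give consistency once $n/(Ln_1)\to\infty$, provided that $B(tr)\to0$ uniformly as $t\to0$. By Theorem 1(b), that sample size is optimal for (1) up to the factor $L$.

### The selection of tuning parameters

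For a large constant $C_1$, put $\lambda(h)=C_1\sqrt{LV(h)/k}$. Apart from the ordinary lasso, the upper bounds use the following choices.

- Theorem 1 takes $\lambda_2=c/\sqrt k$ and any sufficiently large $\lambda_1$.
- Theorem 2 takes $\lambda_1=h^2/2$ and $\lambda_2=\lambda(h)$, with $h^2\ge CLN/n$.
- Theorem 3 takes $\lambda_1=h^2\lambda_3$, $\lambda_2=\lambda(h)$ and any sufficiently large $\lambda_3$.

Whenever the gain over the lasso is large, $\lambda_2$ lies far below the level $\sqrt{L/n}$ required in [1, 2]. It only has to dominate local averages of the noise. The fitted background is then small, although it is not zero. The lower bounds cover every tuning rule, including cross validation.

## An example

Let $d=2$ and $\Sigma=I$. Let $\beta^*$ equal $2/\sqrt k$ and $1/\sqrt k$ on two squares, and zero elsewhere, with side lengths and separation of order $r$. Then $B(h)^2\asymp h/r$ for $1\le h\le r$. For the upper bound, use $B(h)^2\le\min_b\{\|\beta^*-b\|^2+h^2\|Db\|^2\}$ and replace the edges by ramps of width $h$. For the lower bound, pair $(I-G_h)\beta^*$ with $(I+h^2K)v$, where $v$ is smooth, odd across one edge, and has width of order $h$. Consequently,
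$$\rho\asymp\min\Big\{1,\ \frac kn,\ \Big(\frac Mn\Big)^{1/2}+\Big(\frac{\sqrt M}{n}\Big)^{1/3}\Big\}.$$
The ridge penalty removes the term $(M/n)^{1/2}$. Table 1 gives the thresholds when $k=\sqrt N$.

**Table 1.** Required sample sizes for $k=\sqrt N$, up to logarithmic factors.

| Penalties | To beat chance | To approach the Bayes risk |
|---|---|---|
| $L_1$, with or without ridge | $N^{1/2}$ | $N^{1/2}$ |
| Sobolev, with or without ridge | at least $N^{1/2}$ | at least $N^{1/2}$ |
| $L_1$ and Sobolev | $N^{1/4}$ | $N^{1/2}$ |
| $L_1$, Sobolev and ridge | $N^{1/4}$ | $N^{1/4}$ |

## Conclusion

We have determined two sample size thresholds and the best excess risk of $L_1$–Sobolev logistic regression, up to logarithmic factors. The combination can learn from polynomially fewer images than either penalty, at the price of a dense coefficient image. For isotropic covariates, a ridge term turns this gain into consistency.

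These thresholds describe the family (1), and are not information-theoretic limits. Our upper bounds use tuning parameters that depend on unknown quantities. We have not treated non-Gaussian covariates, ill-conditioned covariances or diverging signal strength.

## Appendix: Proofs of Theorems 1–3

We first collect notation and five lemmas.

**The design.** Let $\nu^2=\beta^{*T}\Sigma\beta^*\asymp1$, $\theta=\beta^*/\nu$ and $g=\Sigma\theta$. Then $\|g\|_1\le C\sqrt k$ and $\|g\|_\infty\le C/\sqrt k$. Write the $n\times N$ design matrix as
$$X=Zg^T+W,\qquad Z=X\theta .$$
The matrix $W$ is independent of $(Y,Z)$, has independent $N(0,\Sigma-gg^T)$ rows, and satisfies $W\theta=0$. With high probability, the variables $T_i=Y_iZ_i$ satisfy
$$\textstyle\sum_iT_i\ge cn,\qquad\sum_iT_i^2\le2n,\qquad\#\{i:T_i\le-1\}\ge cn.\tag{2}$$

Put $\operatorname{cor}(\beta)=g^T\beta/\|\Sigma^{1/2}\beta\|=\cos\phi$. Polar coordinates give $\mathcal E(\beta)=\pi^{-1}\int_0^\phi E\tanh(\nu\chi\sin t/2)\,dt$, where $\chi$ is the length of a standard planar Gaussian vector. The integrand is of order $\sin t$, so
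$$\mathcal E(\beta)\asymp1-\operatorname{cor}(\beta),\qquad 1/2-R(\beta)\asymp\operatorname{cor}(\beta).\tag{3}$$

**The lattice.** The eigenvalues $0=\omega_1<\omega_2\le\dots\le\omega_N\le4d$ of $K$ satisfy $\omega_j\asymp(j/N)^{2/d}$ for $j\ge2$. Its cosine eigenvectors have entries bounded by $C/\sqrt N$. Let $P_j$ project onto the first $j$ of them, and let $\Pi=I-P_1$. The symmetric matrix $G_h$ has nonnegative entries and unit row sums. Summing over eigenvalues and using $d<4$ gives, for each coordinate vector $e_x$,
$$\|G_h\Pi e_x\|\le Ch^{-d/2},\qquad\|K^+e_x\|\le Cp^{2-d/2},\qquad\operatorname{tr}G_h\le1+CLN/h^2.\tag{4}$$
Here $K^+$ is the pseudoinverse. For $h\le p$ we also have $\|G_he_x\|\le Ch^{-d/2}$.

The function $B(h)$ increases and $B(h)/h^2$ decreases. Since $\|\Pi\theta\|\ge c$ and $\|G_h\Pi\theta\|\le C(r/h)^{d/2}$, it follows that
$$B(h)\ge c\min(1,h/r)^2.\tag{5}$$

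Let $v_1,v_2\ge0$ be translates of a smooth bump of unit norm, supported in the interiors of $S_1,S_2$. By Assumption 3,
$$\|v_1\|_1=\|v_2\|_1\asymp\sqrt k,\quad\|Kv_j\|\le C/r^2,\quad\theta^TKv_j=0,\quad g^T(v_1-v_2)\ge c.\tag{6}$$

**Gaussian tools.** For a standard Gaussian vector $\zeta$, the width of a set is $\mathrm w(\mathcal T)=E\sup_{x\in\mathcal T}\zeta^Tx$. We use Gaussian concentration and two further known facts. For locally Lipschitz $F$ and $q\ge2$, the Maurey–Pisier inequality [17] states that
$$\|F(\zeta)-EF(\zeta)\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla F(\zeta)\|\,\big\|_{L^q}.$$
The unit vectors in the cone of nonincreasing sequences of length $n$ have width at most $\sqrt{1+\log n}$ [18].

The first lemma is Gordon's comparison theorem [19] combined with concentration.

**Lemma 1** *Let $\Gamma$ be a standard Gaussian matrix, $\Lambda$ a fixed matrix, and $\mathcal T$ a set of unit vectors. With probability at least $1-2e^{-t^2/2}$,*
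$$\sup_{x\in\mathcal T}\big|\,\|\Lambda\Gamma x\|-\|\Lambda\|_F\big|\le\|\Lambda\|\{\mathrm w(\mathcal T)+1+t\}.$$

**Lemma 2** *Let $\mu,\lambda,\ell>0$ and $\gamma\ge0$. Suppose that*
$$(\mu K+\gamma I)b+\lambda s=y+\xi,\qquad s\in\partial\|b\|_1,\qquad\|G_\ell\xi\|_\infty\le\lambda/2 .$$
*If $w\ge0$ and $(\mu K+\gamma I)w\ge|y|$, then $|b|\le w+\lambda\ell^2/\mu$ entrywise.*

**Proof.** Put $\varphi=\ell^2G_\ell\xi/\mu$, so that $\mu K\varphi=\xi-G_\ell\xi$. Suppose that the maximum of $b-\varphi-w$ exceeds $\|\varphi\|_\infty$ and is attained at $x$. Then $b_x>w_x\ge0$ and $s_x=1$. Hence
$$0\le\mu\{K(b-\varphi-w)\}_x\le y_x-|y_x|+(G_\ell\xi)_x-\lambda-\gamma(b_x-w_x)<0,$$
which is impossible. Thus $b\le w+2\|\varphi\|_\infty$. The same argument applies to $-b$. ∎

For $h\le r$, let $\operatorname{prox}(y)$ minimize $\frac12\|b-y\|^2+\frac{h^2}2b^TKb+\lambda(h)\|b\|_1$.

**Lemma 3** *Let $0<a\le C$, and let $\xi$ be centered Gaussian with covariance at most $(A/n)I$. With high probability,*
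$$\|\operatorname{prox}(a\theta+\xi)-a\theta\|^2\le C\{B(h)^2+LV(h)\}.$$

**Proof.** Put $\ell=hM^{-1/4}$, so that $\lambda=\lambda(h)=C_1\sqrt{L/(n\ell^d)}$. By (4) and a union bound, $\|G_\ell\xi\|_\infty$ and $\|G_h\xi\|_\infty$ are at most $\lambda/2$.

The minimizer satisfies $b=G_h(a\theta+\xi-\lambda s)$. On the support of $\theta$, this gives $|b-a\theta|\le a|(I-G_h)\theta|+2\lambda$. Off the support, Lemma 2 with $w=aG_h|\theta|$ gives $|b|\le a(G_h-I)|\theta|+\lambda/\sqrt M$. The sum of squares is at most $CB(h)^2+Ck\lambda^2$. ∎

The next lemma is a form of restricted strong convexity [20].

**Lemma 4** *Let $\mathcal C$ be a fixed cone whose intersection with the unit ball has width at most $c\sqrt n$. With high probability,*
$$\mathbb P_nl(b+\Delta)-\mathbb P_nl(b)-\nabla\mathbb P_nl(b)^T\Delta\ge c'\|\Delta\|^2$$
*whenever $\|Xb\|\le C'\sqrt n$, $\Delta\in\mathcal C$ and $\|\Delta\|\le1$. Here $c'>0$ depends only on $A$ and $C'$.*

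**Proof.** Apply Lemma 1 with $t^2=n/5$, and take a union bound over row sets $\mathcal I$ with $|\mathcal I|\ge0.99n$. This gives $\|X_{\mathcal I}\Delta\|\asymp\sqrt n\|\Delta\|$ on $\mathcal C$ for all such sets. By Markov's inequality, $|X_i^Tb|$ and $|X_i^T\Delta|$ are bounded by a constant on one such set. On that set, the second derivative of the loss is bounded below along the segment. ∎

This implies the usual lasso bound. Take $\lambda_1=\lambda_3=0$ and $\lambda_2=C\sqrt{L/n}$, which exceeds $2\|\nabla\mathbb P_nl(\beta^*)\|_\infty$ with high probability. The cone $\|\Delta\|_1\le4\sqrt k\|\Delta\|$ has width at most $C\sqrt{kL}$. The difference $Q(\beta^*+\Delta)-Q(\beta^*)$ is positive outside it. Inside it, the difference is at least $c\|\Delta\|^2-2\lambda_2\sqrt k\|\Delta\|$ for $\|\Delta\|\le1$. By convexity and (3),
$$\mathcal E(\hat\beta)\le CkL/n\qquad\text{if }n\ge CkL.\tag{7}$$

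**Lemma 5** *Fix $(nN)^{-2}\le\delta\le1$. Let $\mathcal U=\{u:g^Tu=0,\ \|u\|^2\le\delta\}$ and*
$$F(\psi)=\max_{u\in\mathcal U}\Big\{\frac{\psi^TWu}n-\frac\mu2\|D(\theta+u)\|^2-\lambda\|\theta+u\|_1\Big\}.$$
*With high probability, for all $\|\psi\|=\sqrt n$, all $\mu,\lambda\in[0,N^2]$ and every maximizer $u$,*
$$\|Wu-\kappa\psi\|\le C\sqrt{nL\delta},\qquad\text{where }\kappa=(\psi^TWu/n)_+ .$$

**Proof.** Fix $\mu,\lambda$ and two vectors $\psi,\psi'$ of norm $\sqrt n$. The function $F$ is $\sqrt\delta$-Lipschitz in $W^T\psi/n$. As in [13], $W^T(\psi+\psi')$ and $W^T(\psi-\psi')$ are independent. Given the first, $F(\psi)-F(\psi')$ is an odd Lipschitz function of the second. Also, $F(\psi)-F(0)\ge\psi^TWu_0/n$, where $u_0$ is a deterministic maximizer at $\psi=0$. Concentration therefore gives, outside probability $e^{-C'nL}$ with $C'$ as large as we wish,
$$|F(\psi)-F(\psi')|\le C\sqrt{L\delta/n}\,\|\psi-\psi'\|,\qquad F(\psi)-F(0)\ge-C\sqrt{L\delta}.$$
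A net of mesh $(nN)^{-10}$ for $(\psi,\psi',\mu,\lambda)$ has at most $e^{CnL}$ points. With high probability, $F$ is $C\sqrt N$-Lipschitz in $(\psi,\mu,\lambda)$. Both inequalities thus hold everywhere, with additive error $(nN)^{-8}$.

The function $F$ is convex, and $Wu/n$ is a subgradient at $\psi$. For $\psi^\perp\perp\psi$ of norm $\sqrt n$, take $\psi'=\psi\cos t+\psi^\perp\sin t$ with $t=(nN)^{-3}$. Then
$$(\sin t)\,(\psi^\perp)^TWu/n\le F(\psi')-F(\psi)+Ct^2\sqrt N\le Ct\sqrt{L\delta}.$$
This bounds the component of $Wu$ orthogonal to $\psi$. Finally, $\psi^TWu/n\ge F(\psi)-F(0)\ge-C\sqrt{L\delta}$, which allows us to take the positive part. ∎

### Proof of Theorem 1(a)

By (7), we need only treat $n\ge CLM^{d/4}$. Write
$$y=-\nabla\mathbb P_nl(0)=X^TY/(2n)=\alpha g+\xi,\qquad\xi=W^TY/(2n),\tag{8}$$
where $\alpha\asymp1$ by (2). Take $\lambda_2=\lambda=c_1/\sqrt k$ with $c_1$ small, and let $\ell^d=CL/(n\lambda^2)$. With high probability, $\|G_\ell\xi\|_\infty\le\lambda/4$. The mean of the entries of $y$ then has absolute value at most $C\sqrt k/N+\lambda/4<\lambda$.

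As $\lambda_1\to\infty$, the fits stay bounded. Every limit point $\beta$ is a constant image with $\mathbb P_nl(\beta)+\lambda\|\beta\|_1\le\log2$. Since $\mathbb P_nl(\beta)\ge\log2-y^T\beta$, this image is zero. Hence, for large $\lambda_1$, the vector $b=2\lambda_1\hat\beta$ satisfies
$$Kb+\lambda s=\alpha g+\xi',\qquad s\in\partial\|b\|_1,\qquad\|G_\ell\xi'\|_\infty\le\lambda/2.$$
Put $b'=b-\ell^2G_\ell\xi'$, so that
$$Kb'+\lambda s=\alpha g+G_\ell\xi'.\tag{9}$$
Let $\bar b$ be $b'$ soft-thresholded at level $\lambda\ell^2/2$. Both $\|b-\bar b\|$ and $\|b'-\bar b\|$ are at most
$$\sqrt N\lambda\ell^2\le C\sqrt M(L/n)^{2/d}r^2\le\eta r^2 .$$
Here $\eta$ can be made arbitrarily small by increasing the constant in the sample size condition.

Wherever $\bar b\ne0$, its sign equals $s$. Soft thresholding is monotone and 1-Lipschitz, so $\bar b^TKb'\ge\|D\bar b\|^2$. Multiplying (9) by $\bar b$ gives
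$$\|D\bar b\|^2+\tfrac\lambda2\|\bar b\|_1\le\alpha g^T\bar b\le C\|\bar b\|.\tag{10}$$
Multiplying (9) by $v=v_1-v_2$ and using (6) gives $v^TK\bar b\ge c-Cc_1-C\eta\ge c/2$. Since $\|Dv\|\le C/r$, we get $\|D\bar b\|\ge cr$. Thus $g^T\bar b\ge cr^2$.

For $h\le p$, (4) and (10) also give
$$\|\bar b\|\le\|G_h\bar b\|+h\|D\bar b\|\le Ch^{-d/2}\lambda^{-1}\|\bar b\|+Ch\|\bar b\|^{1/2}.$$
Taking $h$ to be a large multiple of $r$ yields $\|\bar b\|\le Cr^2$. For small $\eta$, we conclude that $\operatorname{cor}(b)\ge c$, and (3) applies. ∎

### Proof of Theorem 1(b)

For any of the permitted losses, a fit $b\ne0$ satisfies
$$z:=X^T\psi/n=Hb+\lambda s,\qquad H=\mu K+\gamma I,\qquad s\in\partial\|b\|_1,\tag{11}$$
for some $\psi\in\mathbb R^n$, with $(\mu,\lambda,\gamma)=(2\lambda_1,\lambda_2,2\lambda_3)$. We use nothing else about the loss. By (3), it suffices to prove $|g^Tb|\le C\varepsilon\|b\|$ and then rename $\varepsilon$.

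The constant part of $b$ contributes at most $C\|b\|/\sqrt M$ to $|g^Tb|$. If $\psi=0$, multiplying (11) by $b$ shows that $b$ is constant. Otherwise, rescale $(\psi,\mu,\lambda,\gamma)$ so that $\|\psi\|=\sqrt n$. By Lemma 1, with high probability and for all such $\psi$,
$$\|P_jz\|\ge c\sqrt{j/n}\qquad(Cn\le j\le N),\tag{12}$$
$$|z^Tv|\le\|Xv\|/\sqrt n\le C\|v\|.\tag{13}$$
In (13), $v$ is any of $G_hv_0$ with $h\ge0$, or $K^+v_0$, where $v_0$ is one of $e_x$, $\Pi e_x$ or $(I-P_j)g$. Indeed, diagonalizing $K$ and discretizing $\log h$ gives a $1/N$-net of their directions with $N^C$ points. These directions therefore have width at most $C\sqrt L$.

In Steps 1–3 we assume $n\le c_\varepsilon k$.

*Step 1. Large $\lambda$.* Let $S_\varepsilon=\{x:|g_x|>\varepsilon^2/\sqrt k\}$. Its size is $k'\le Ck/\varepsilon^2$, and $g$ has norm at most $C\varepsilon$ outside it. Let $U$ be the union of the connected components of the support of $b$ that meet $S_\varepsilon$, and put $m=|U|$. Summing over edges shows that $(s1_U)^THb\ge0$. Hence (11) gives $\lambda\sqrt m\le\|z_U\|$.

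There are at most $\{C(1+k'/m)\}^m$ possible sets $U$ of size $m$. To see this, choose at most $m$ roots in $S_\varepsilon$, and encode the exploration from them by $2dm$ bits. Lemma 1 and a union bound give
$$n\lambda^2m\le C\{n+m\log(e+k'/m)\}.$$
Thus there is $t_0=t_0(A,\varepsilon)$ such that $\lambda\sqrt n>t_0$ forces $m<\varepsilon^2k$. In that case $|g^Tb|\le C(\sqrt{m/k}+\varepsilon)\|b\|\le C\varepsilon\|b\|$.

In Steps 2 and 3 we may therefore assume $\lambda\sqrt n\le t_0$. Constants there may depend on $\varepsilon$.

*Step 2. The fit is dense.* For fixed $\psi$, we have $\sqrt nz\sim N(0,\Sigma)$. The 1-Lipschitz function $x\mapsto\|\min\{(|x|-t_0-1)_+,1\}\|$ of this vector is at least $c\sqrt N$, outside probability $e^{-cN}$. Since $\|X\|\le C\sqrt N$, a net of constant mesh for $\psi/\sqrt n$, with $e^{Cn}$ points, makes this bound uniform.

Hence at least $cN$ pixels have $\sqrt n|z_x|\ge t_0+1$, and therefore $|(Hb)_x|\ge n^{-1/2}$. Each of them belongs to or neighbours the support of $b$. This proves statement 4, and gives
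$$(\mu+\gamma)\|b\|\ge c\sqrt{N/n}.\tag{14}$$

*Step 3. The background dominates.* If $\mu\le\gamma$, put $h^2=\mu/\gamma$. By (13),
$$\gamma|g^T\Pi b|=|(G_h\Pi g)^T(z-\lambda s)|\le C(1+\lambda\sqrt k)\le C\sqrt{k/n}.$$
Then (14) gives $|g^T\Pi b|\le C\|b\|/\sqrt M$. In particular, statement 2 holds.

If $\mu>\gamma$, put $h^2=\mu/\gamma\in(1,\infty]$ and $\ell=\min\{p,h,(C_2/\lambda)^{2/d}\}$, with $C_2$ large. We claim that
$$\|\Pi b\|_\infty\le\frac{C\ell^{2-d/2}}\mu,\qquad\|b\|\ge\frac{c\sqrt N\,\ell^{2-d/2}}{\mu\,n^{2/d}}.\tag{15}$$

If $\ell=(C_2/\lambda)^{2/d}$, then (4) and (13) give $\|G_\ell z\|_\infty\le\lambda/2$. The first claim follows from Lemma 2 with $y=w=0$. Otherwise, write $(\Pi b)_x=v^T(z-\lambda s)$ with $v=H^+\Pi e_x$. Whether $\ell=h$ or $\ell=p$, the lattice bounds give $\|v\|\le C\ell^{2-d/2}/\mu$ and $\|v\|_1\le C\ell^2/\mu$. The first claim follows from (13) and $\lambda\le C_2\ell^{-d/2}$.

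For the second claim, let $j=\lceil C_3nN/\ell^d\rceil$ with $C_3$ large. If $j>N$, then $\ell^d\le C_3n$ and (14) suffices. If $j\le N$, then (12) gives
$$(\mu\omega_j+\gamma)\|b\|\ge\|P_jz\|-\lambda\sqrt N\ge\sqrt N\ell^{-d/2},$$
while $\mu\omega_j+\gamma\le C\mu n^{2/d}/\ell^2$. This proves (15).

It follows that $|g^T\Pi b|\le Cn^{2/d}M^{-1/2}\|b\|$, which proves statement 1.

*Step 4. No $L_1$ penalty.* Let $\lambda=0$, $n\le c_\varepsilon M/L$ and $J=\lceil Cn\rceil$. By (12), $(\mu\omega_j+\gamma)^{-2}\le Cn\|b\|^2/j$ for $j\ge J$. Every coefficient of $g$ in the eigenbasis is at most $C/\sqrt M$ in absolute value. Hence (13) gives
$$|g^Tb|\le\|P_Jg\|\|b\|+C\|H^+(I-P_J)g\|\le C\sqrt{nL/M}\,\|b\|.$$
This proves statement 3. ∎

### Proof of Theorem 2: upper bound

We may assume that $L^2\rho$ is small and, by (7), that $\rho$ is given by the infimum over $h$. Multiply a nearly minimizing bandwidth by $C\sqrt L$. By (4) and (5), the resulting $h$ satisfies
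$$h\le r,\qquad\operatorname{tr}G_h\le cn,\qquad\epsilon^2:=B(h)^2+LV(h)\le CL^2\rho,$$
with $c$ as small as needed. Take $\lambda_1=h^2/2$ and $\lambda_2=\lambda(h)$. We construct an approximate minimizer, conditionally on $(Y,Z)$ satisfying (2).

*Step 1. Candidate residuals.* Let $f(x)=1/(1+e^x)$. For $\kappa\in[0,1]$, let $f_\kappa(x)$ be the solution $q$ of $q=f(x+\kappa q)$. This function is strictly decreasing and $1/4$-Lipschitz, and $f(x+1)\le f_\kappa(x)\le f(x)$.

By (2), the strictly decreasing function $a\mapsto\sum_iT_if_\kappa(aT_i)$ lies between $cn-an/2$ and $n/a-cn$ for $a>0$. It therefore has a unique root $a\in[c,C]$, which is continuous in $\kappa$.

Set $\psi_i=Y_if_\kappa(aT_i)$. Then $cn\le\|\psi\|^2\le n$ and $Z^T\psi=0$. Thus $z=X^T\psi/n=W^T\psi/n$ is centered Gaussian with covariance at most $(A/n)I$. Define
$$b=\operatorname{prox}(a\theta+z),\qquad u=u(z)=b-a\theta,\qquad\kappa'=\frac{\psi^TWu}{\|\psi\|^2}=\frac{n\,z^Tu}{\|\psi\|^2}.$$

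*Step 2. The choice of $\kappa$.* For $\Delta=u(z+v)-u(z)$, monotonicity of subgradients gives $\Delta^TG_h^{-1}\Delta\le v^T\Delta$. Consequently,
$$\|\Delta\|^2\le v^T\Delta\le v^TG_hv.\tag{16}$$
Since $Ez^Tu(0)=0$, it follows that $0\le E\kappa'\le C\operatorname{tr}G_h/n\le1$. This expectation is continuous in $\kappa$. We can therefore fix $\kappa$, depending only on $(Y,Z)$, with $E\kappa'=\kappa$.

The Jacobian of a proximal map is symmetric almost everywhere, and $\|u(0)\|\le C$. By (16), the gradient of $z^Tu(z)$ has norm at most $C+2(z^TG_hz)^{1/2}$. For $q=L$, this bound has $L^q$ norm at most $C$. The Maurey–Pisier and Markov inequalities give $|\kappa'-\kappa|\le C\sqrt{L/n}\le C\epsilon$ with high probability.

*Step 3. Comparison with the fit.* Lemma 3 gives $\|u\|\le C\epsilon$. The matrix $(I-\psi\psi^T/\|\psi\|^2)W$ is independent of $z$, so $\|Wu-\kappa'\psi\|\le C\sqrt n\|u\|$ with high probability. Hence
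$$\|Xb-aZ-\kappa\psi\|\le C\sqrt n\,\epsilon.$$
Since $\psi_i=Y_if(Y_i(aZ_i+\kappa\psi_i))$, we obtain $\nabla\mathbb P_nl(b)+z=X^Te/n$ with $\|e\|\le C\sqrt n\,\epsilon$. Moreover, $z-u$ is a subgradient of the penalty at $b$.

Put $\|\Delta\|_h^2=\|\Delta\|^2+h^2\|D\Delta\|^2$. Lemma 1 gives $\|X\Delta\|\le C\sqrt n\|\Delta\|_h$ for all $\Delta$. Lemma 4 applies to the cone $h\|D\Delta\|\le\|\Delta\|$, whose width is at most $\sqrt{2\operatorname{tr}G_h}$. Outside this cone, the Sobolev penalty itself contributes at least $\|\Delta\|_h^2/4$ beyond its linearization. Thus
$$Q(b+\Delta)-Q(b)\ge c\|\Delta\|_h^2-C\epsilon\|\Delta\|_h\qquad(\|\Delta\|_h\le1).$$
Convexity gives $\|\hat\beta-a\theta\|\le C\epsilon$, and (3) gives $\mathcal E(\hat\beta)\le C\epsilon^2$. ∎

### Proof of Theorem 2: lower bounds

Fix a deterministic $\delta\in[(nN)^{-2},c]$, and suppose that some fit with $\lambda_3=0$ has $\mathcal E(\hat\beta)\le c\delta$. The events used below have high probability and do not depend on which fit this is. By (3),
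$$\hat\beta=ab,\qquad a>0,\qquad b=\theta+u,\qquad u\in\mathcal U.$$
Let $\psi_i=Y_if(Y_iX_i^T\hat\beta)/\tau$, with $\tau>0$ chosen so that $\|\psi\|=\sqrt n$. Stationarity reads
$$z=\alpha g+\xi=\mu Kb+\lambda s,\qquad\alpha=Z^T\psi/n,\qquad\xi=W^T\psi/n,\tag{17}$$
where $\mu=2a\lambda_1/\tau$ and $\lambda=\lambda_2/\tau$.

We have $\mu\|Db\|^2+\lambda\|b\|_1=z^Tb\le C\sqrt N$ and $\|Db\|^2\ge c/N$, so $\mu,\lambda\le N^2$. By (17), $u$ is a maximizer in Lemma 5. Therefore
$$Xb=Z+\kappa\psi+e,\qquad\|e\|\le C\sqrt{nL\delta},\qquad\kappa\ge0.$$
Since $z^Tb=\alpha+\psi^TWu/n\le2+\kappa$, we also have
$$\mu^2\|Kb\|^2\le4d\mu\,z^Tb\le C\mu(1+\kappa).\tag{18}$$

Put
$$\eta_0=\sqrt{L\delta}/(1+\kappa),\qquad\eta=\eta_0+\sqrt{L/n}.$$
In Steps 1–3 we assume that $\eta_0$ is below a small constant. Step 4 verifies this in both applications.

*Step 1. The residuals are almost determined by $(Y,Z)$.* The numbers $q_i=Y_i\psi_i$ solve $\tau q_i=f(a(T_i+\kappa q_i+Y_ie_i))$. Let $q_i^\circ$ solve the same equation with $e_i=0$. Then $q_i^\circ$ is a nonincreasing function of $T_i$, and the mean value theorem gives
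$$|q_i-q_i^\circ|\le|e_i|\min(1/\kappa,\ a/\tau).$$

Suppose that $\kappa$ is below a small constant. Then $\|Xb-Z\|/\sqrt n$ is small, so by (2) at least $cn$ observations have $Y_iX_i^Tb\le-1/2$. This gives $\tau\ge c$. Since $xf(x)\le1$, it also gives
$$0\le n\tau z^T\hat\beta=\textstyle\sum_iY_iX_i^T\hat\beta\,f(Y_iX_i^T\hat\beta)\le n-cna,$$
so that $a\le C$.

For every $\kappa$, the vector $\psi^\circ=(Y_iq_i^\circ)$ therefore satisfies $\|\psi-\psi^\circ\|\le C\sqrt n\,\eta_0$. It lies in a signed and permuted monotone cone, which is independent of $W$ and has width at most $C\sqrt L$. Apply Lemma 1 to this cone, and use operator norm bounds for $\psi-\psi^\circ$. We obtain
$$|\xi^Tv|\le C\eta\|v\|,\qquad\|P_j\xi\|\ge c\sqrt{j/n}-C\eta\quad(1\le j\le N).\tag{19}$$
Here $v$ is $v_1$, $v_2$, or the deterministic vector $v_3$ defined next.

*Step 2. Small error forces small penalties.* Choose $h$ with $\|(I-G_h)\theta\|=2\sqrt\delta$. By (5), it exists and satisfies $h^2\le Cr^2\sqrt\delta$.

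On $S_1\cup S_2$, we have $s=1$ except at $C\delta k$ pixels at most. Multiplying (17) by $v_j$, $j=1,2$, gives
$$\big|\alpha g^Tv_j-\lambda\|v_1\|_1\big|\le C\big(\eta+\mu\sqrt\delta/r^2+\lambda\sqrt{\delta k}\big).$$
Subtracting the two relations bounds $|\alpha|$, by (6). Either relation then bounds $\lambda\sqrt k$. As $\delta$ is small,
$$|\alpha|+\lambda\sqrt k\le C(\eta+\mu\sqrt\delta/r^2).$$

Let $v_3=G_h(I-G_h)\theta$. Then $\|v_3\|\le2\sqrt\delta$ and $h^2Kv_3=(I-G_h)^2\theta$, so $h^2b^TKv_3\ge4\delta-2\delta$. Let $\theta_\pm$ be the positive and negative parts of $\theta$. Each vector $(I-G_h)\theta_\pm$ sums to zero and is positive on at most $k$ pixels. Assumption 2 therefore gives $\|v_3\|_1\le C\sqrt{k\delta}$.

Multiplying (17) by $v_3$ yields $\mu\sqrt\delta/h^2\le C(\eta+|\alpha|+\lambda\sqrt k)$. Since $h/r$ is small, we conclude that
$$\mu\sqrt\delta/h^2+|\alpha|+\lambda\sqrt k\le C\eta.\tag{20}$$

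*Step 3. Small penalties admit noise.* Let $J=\lceil C_4nM\eta^2\rceil$ with $C_4$ large. If $J>N$, then $k/n\le C\eta^2$. Since $k\ge C_0L$, this gives
$$k/n\le CL\delta.\tag{21}$$

Suppose that $J\le N$. By (17), (19) and (20),
$$\mu\|P_jKb\|\ge c\sqrt{j/n}-C\eta\sqrt M\ge\tfrac c2\sqrt{j/n}\qquad(J\le j\le N).\tag{22}$$
On the other hand, $\|KG_h\theta\|=2\sqrt\delta/h^2$ and $\|b-G_h\theta\|\le3\sqrt\delta$. Hence (20) gives $\mu\|P_JKb\|\le C\eta(1+h^2\omega_J)$.

Comparing with (22) gives $h^2\omega_J\ge\sqrt M$. Since $\omega_J\le C(n\eta^2/k)^{2/d}$, it follows that $V(h)\le C\eta^2$. As $V(h)\ge M^{d/4}/n\ge\sqrt{C_0}\,L/n$, this also forces $\eta\le2\eta_0$.

Now take $j=N$ in (22), and use (18) and (20). We arrive at
$$V(h)\le CL\delta,\qquad N/n\le C\mu(1+\kappa)\le C\sqrt L\,h^2.\tag{23}$$

*Step 4. Conclusion.* First take $\delta=c'\rho/L$ with $c'$ small. This is admissible because $\rho\ge c/n$ by (5), and it gives $\eta_0\le\sqrt{c'}$. If (21) holds, then $\rho\le CL\delta$. If (23) holds, then $h'=CL^{1/4}h$ satisfies
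$$h'^2\ge N/n,\qquad B(h')^2\le(h'/h)^4B(h)^2\le CL\delta,\qquad V(h')\le CL\delta.$$
Again $\rho\le CL\delta$. This is impossible for small $c'$, so $\mathcal E_{\rm opt}\ge c\rho/L$.

Next let $\delta$ be a small constant, and suppose that $n\le c'n_2/L$. The bound $|\xi^Tv_j|\le C\|v_j\|$, $j=1,2,3$, holds for every $\psi$. Step 2 thus applies with $\eta$ replaced by 1, without any condition on $\eta_0$. It gives $\mu\le Cr^2$ and $\lambda\le C/\sqrt k$.

By (12), $\mu\|Kb\|\ge\|z\|-\lambda\sqrt N\ge c\sqrt{N/n}$. Then (18) gives $1+\kappa\ge cN/(nr^2)\ge cL/c'$, so $\eta_0$ is small. Steps 1–3 now show that either $k/n\le CL$ or $N/n\le C\sqrt L\,r^2$. Both are impossible for small $c'$. Hence $\mathcal E_{\rm opt}\ge c$. ∎

### Proof of Theorem 3

Take $\lambda_1=h^2\lambda_3$ and $\lambda_2=\lambda(h)$. Stationarity says that $2\lambda_3\hat\beta=\operatorname{prox}(-\nabla\mathbb P_nl(\hat\beta))$. As $\lambda_3\to\infty$, we have $\hat\beta\to0$. Since $g=\theta$ when $\Sigma=I$, (8) gives
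$$2\lambda_3\hat\beta\to\operatorname{prox}(\alpha\theta+\xi),\qquad\alpha\asymp1.$$
Apply Lemma 3 conditionally on $(Y,Z)$. The risk is invariant under positive scaling, so (3) proves the claim for all sufficiently large $\lambda_3$. ∎
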